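\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xcolor,colortbl,float}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\subopt}{\mathrm{SubOpt}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\bias}{\mathrm{bias}}
\newcommand{\noise}{\mathrm{noise}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}

\title[The Price of Misspecification in Offline RL]{On the Price of Misspecification in Offline Reinforcement Learning: Sharp Dimension Dependence and Posterior Sampling without Mixing}
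\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how much an imperfect linear representation costs in offline reinforcement learning (RL) when the data cover only one policy. In online RL, an inherent Bellman error $\eps$ in dimension $d$ costs about $\sqrt d\,\eps$. In offline RL, the known upper bound is $\mathrm{poly}(d)\sqrt\eps$, and the known lower bound concerns only $d=2$ and a sub-optimal comparator. We determine the offline cost for every fixed horizon $H\ge2$, with no logarithmic gap, by (i) designing a pessimistic posterior sampling algorithm and (ii) proving matching lower bounds. Against a comparator with coverage coefficient $C$ whose value is within $\Delta$ of optimal, the minimax cost is $\Theta(z+\sqrt{z\Delta})$, where $z=\min\{1,Cd\eps\}$. Misspecification is therefore amplified by a full factor of $d$, even when an optimal policy is covered. The algorithm runs in polynomial time given linear optimization over the features. Its posterior need not be log-concave, and its guarantee does not require the sampler to mix.
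\end{abstract}

\maketitle

\section{Introduction}

An agent that learns from logged experience in a large environment relies on a representation to generalize, and that representation is never exact. Since the agent cannot try out its policy, it also cannot discover where the representation fails. In this paper, we quantify the resulting loss for linear value functions.

The classical measure of misspecification is the \emph{inherent Bellman error} $\eps$, which records how far the greedy Bellman backup of a linear function can be from linear \citep{munos2008}. Its effect on online RL is understood. With $d$ features, the loss per episode is $\sqrt d\,\eps$ up to logarithmic and horizon factors, and this cannot be improved \citep{zanette2020}. The same factor $\sqrt d$ governs misspecified linear bandits \citep{du2020,lattimore2020}.

In offline RL, the accepted goal is to compete with any policy that the data cover, and the accepted tool is pessimism \citep{jin2021,xie2021,zanette2021,nguyen2024}. These works assume that the function class is nearly closed under the backups of a rich family of policies, such as all softmax policies. A small inherent Bellman error does not imply this. \citet{golowich2024} gave the first single-policy guarantee under low inherent Bellman error alone, with a loss of $\mathrm{poly}(d)\sqrt\eps$. They showed that $\sqrt\eps$ is necessary for $d=2$, observed that their hard instance uses a sub-optimal comparator, and asked what happens when the comparator is optimal. Their results also leave open the offline counterpart of the factor $\sqrt d$, as well as the way that coverage interacts with misspecification.

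We resolve these questions together. Our contributions are: (I) we show that offline RL amplifies misspecification by $Cd$, where $C$ is the coverage coefficient, even against an optimal comparator; (II) we identify the exact trade-off between competing with good and with poor comparators; and (III) we attain both limits with a polynomial-time algorithm. Table~\ref{tab:main} places these results beside earlier ones.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Result} & \textbf{Comparator} & \textbf{Cost of misspecification}\\\hline
Online \citep{zanette2020} & optimal & $\tilde\Theta(\sqrt d\,\eps)$\\\hline
Offline \citep{golowich2024} & any & $O(C\,\mathrm{poly}(d)\sqrt\eps)$\\\hline
Offline \citep{golowich2024} & sub-optimal & $\Omega(\sqrt\eps)$ for $d=2$, $C=O(1)$\\\hline
\rowcolor{lightgray} Offline (Proposition~\ref{prop:minimax}) & optimal & $\Theta(Cd\eps)$\\\hline
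\rowcolor{lightgray} Offline (Proposition~\ref{prop:minimax}) & gap at most $\Delta$ & $\Theta(Cd\eps+\sqrt{Cd\eps\Delta})$\\\hline
\end{tabular}
\medskip
\caption{The loss that remains with unlimited data, for a fixed horizon and $Cd\eps\le1$. Shaded rows are proved in this paper.}
\label{tab:main}
\end{table}

\para{Overview of Techniques.}
We start from the idea of \citet{nguyen2024}. They sample a value function from a posterior whose prior is tilted towards \emph{small} initial values, and they transfer Bellman errors from the data to the comparator through a first-moment notion of data diversity. Their posterior, a pessimistic version of those of \citet{zhang2022} and \citet{dann2021}, serves as the critic of a softmax actor. We remove the actor and act greedily on the sample. We also replace the likelihood by its linearization along a \emph{plan}, which is a guess of the comparator's expected features. The posterior then factorizes over the steps.

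The value of a greedy policy is a derivative of a greedy backup, and a uniform error bound says nothing about derivatives. Like \citet{golowich2024}, we move the derivative onto the sampling density by integration by parts. Their density is a spherical Gaussian, so this step always costs the inverse of its width. Under the pessimistic posterior, we show that it is costly only when some other policy improves on the plan. The total cost is therefore proportional to the optimality gap of the plan. The integration-by-parts identity is the only property of the posterior that we use, and a Markov chain satisfies it approximately after polynomially many steps, however slowly it mixes. This follows the view of \citet{bala2022} that stationarity is a tractable substitute for mixing.

For the lower bound, we hide a state at which the learner must guess between two coordinates. Its presence changes every normalized greedy backup by only $O(1/d)$, once a second state is adjusted to compensate.

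\section{Background and problem formulation}

\subsection{Episodic Markov decision process}
We consider a horizon $H$, a measurable state space, a finite action set of any size, transition kernels $P_h$, mean rewards $r_h$, and a fixed initial state $s_1$. Realized rewards lie in $[-1,1]$. We write $P_hF(s,a)=\E_{s'\sim P_h(\cdot|s,a)}F(s')$. A policy $\pi$ has expected return $J(\pi)$, and $J^*=\max_\pi J(\pi)$. The sub-optimality of a learned policy $\hat\pi$ against a comparator $\pi$, and the \emph{gap} of that comparator, are
\[
\subopt_\pi(\hat\pi)=J(\pi)-J(\hat\pi),\qquad \Delta(\pi)=J^*-J(\pi).
\]

\para{Additional notation.} The Euclidean norm is $\|\cdot\|$, and $\|x\|_A=(x^\top Ax)^{1/2}$. We write $\partial_v$ for the derivative in direction $v$, $x_+=\max\{x,0\}$, and $\lesssim$ for an inequality up to an absolute constant.

\subsection{Offline data generation}
The dataset $\mathcal D$ consists of $n$ tuples $(h_i,s^i,a^i,r^i,\tilde s^i)$. The triple $(h_i,s^i,a^i)$ may depend arbitrarily on the earlier tuples. Given this triple and the earlier tuples, $r^i$ has mean $r_{h_i}(s^i,a^i)$ and $\tilde s^i\sim P_{h_i}(\cdot|s^i,a^i)$. Independent episodes and adaptively collected episodes are both special cases.

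\subsection{Function class}
The learner is given features $\phi_h(s,a)\in\R^d$. For $w\in\R^d$ and a bounded function $Q$ of $(s,a)$, let
\[
g_h^w(s)=\max_a\ip{\phi_h(s,a)}{w},\quad N_h(w)=\sup_{s,a}|\ip{\phi_h(s,a)}{w}|,\quad
\dist_h(Q)=\min_{\theta\in\R^d}\|Q-\ip{\phi_h}{\theta}\|_\infty .
\]

\begin{assumption}[Low inherent Bellman error]\label{ass:ibe}
For all $h\le H$, $\dist_h(r_h)\le\eps$. For all $h<H$ and $w\in\R^d$, $\dist_h(P_hg^w_{h+1})\le\eps N_{h+1}(w)$.
\end{assumption}

The usual definition \citep{zanette2020,golowich2024} bounds $\dist_h(r_h+P_hg^w_{h+1})$ uniformly over $N_{h+1}(w)\le1$. Subtracting the case $w=0$ and rescaling shows that it implies Assumption~\ref{ass:ibe} with at most twice the error. Our hard instances satisfy both definitions.

\begin{assumption}[Normalization]\label{ass:norm}
For all $h,s,a,w$, we have $\|\phi_h(s,a)\|\le1$ and $\|w\|\le BN_h(w)$, where $B\ge 1$ is known.
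\end{assumption}

This normalization is also used by \citet{golowich2024}. By John's theorem, a change of basis in the span of the features always achieves $B\le\sqrt d$.

The algorithm evaluates a \emph{working norm} $|\cdot|_h$ that satisfies, for a known $\varrho\geq1$,
\begin{equation}\label{eq:norm}
N_h(w)\le|w|_h\le\min\{\varrho N_h(w),\|w\|\}.
\end{equation}
The choice $|\cdot|_h=N_h$ gives $\varrho=1$. It requires linear optimization over the feature set, an oracle also used by \citet{wu2024}. The choice $|\cdot|_h=\|\cdot\|$ gives $\varrho=B$ and requires features only at observed states.

\section{Algorithms}

Write $\phi^i=\phi_{h_i}(s^i,a^i)$. The data enter only through ridge regression:
\[
\Sigma_h=I+\sum_{i:h_i=h}\phi^i\phi^{i\top},\quad \Lambda_h=\frac{\Sigma_h}{n},\quad
\hat\theta_h=\Sigma_h^{-1}\sum_{i:h_i=h}\phi^ir^i,\quad
\hat P_hF=\Sigma_h^{-1}\sum_{i:h_i=h}\phi^iF(\tilde s^i).
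\]

\para{Plans.} A \emph{plan at level} $c\ge1$ is a sequence $\psi=(\psi_1,\dots,\psi_H)$ of vectors in $\R^d$ with $\|\psi_h\|_{\Lambda_h^{-1}}\le c$ for all $h$. It predicts the return $\hat J(\psi)=\sum_h\ip{\psi_h}{\hat\theta_h}$. It also predicts the mean of a function $F$ of the state at step $h$, by
\[
\hat E^\psi_1[F]=F(s_1),\qquad \hat E^\psi_h[F]=\ip{\psi_{h-1}}{\hat P_{h-1}F}\quad(h\ge2).
\]
Its \emph{slack} in direction $w$ is
\[
f_h^\psi(w)=\hat E_h^\psi[g_h^w]-\ip{\psi_h}{w}.
\]
If $\psi$ lists the expected features of a policy, the slack is nonnegative up to estimation error, because no policy does better on $\ip{\phi_h}{w}$ than the greedy one.

\para{The pessimistic posterior.} Fix a tolerance $\zeta>0$. At level $c$, set $\tau=c\zeta$ and $\lambda=d/\tau$, and define
\begin{equation}\label{eq:post}
p_h(w)\propto e^{-\lambda U_h(w)},\qquad U_h(w)=f_h^\psi(w)+4c\,(|w|_h-1)_+ .
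\end{equation}
The second term of $U_h$ defines a prior $p_0$ that is flat on the unit ball and decays outside it. With $g_{H+1}=0$, the product of these densities is proportional to
\[
p_0(w_1,\dots,w_H)\,\exp\big(-\lambda g_1^{w_1}(s_1)\big)\,
\exp\Big(-\lambda\sum_h\ip{\psi_h}{\hat\theta_h+\hat P_hg_{h+1}^{w_{h+1}}-w_h}\Big).
\]
The first two factors are the pessimistic prior of \citet{nguyen2024}, with the greedy value in place of the actor's value. The last factor plays the role of their likelihood. Indeed, the largest value of its $h$th inner product over all plans is $c$ times the $\Lambda_h$-norm of the empirical Bellman residual.

\para{Searching for a plan (Algorithm~\ref{alg:main}).} The algorithm tests a plan on posterior samples, rescaled as $\bar w=w/\max\{1,|w|_h\}$. If a sample has clearly negative slack, it moves the plan to repair that slack. Otherwise it records the plan and moves it towards a higher return. This is a switching subgradient method \citep{polyak1967}. All gradients and projections are taken in the coordinates $y_h=\Lambda_h^{-1/2}\psi_h$, in which the plans form a product of Euclidean balls.

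\begin{algorithm}[H]
\caption{Greedy pessimistic posterior sampling}\label{alg:main}
\begin{algorithmic}[1]
\Require Data $\mathcal D$, tolerance $\zeta$, confidence $\delta$
\State $K\gets\lceil16H/\zeta^2\rceil+1$, \ $M\gets\lceil(3/\zeta)\ln(2HK/(\zeta\delta))\rceil$
\For{each $c\in\{1,2,4,\dots\}$ with $56\varrho Hc\zeta\le1$}
\State $\tau\gets c\zeta$, \ $\psi\gets0$
\For{$K$ iterations}
\State For each $h$, draw $M$ independent outputs of $\textsc{Sample}(h,\psi,c)$
\If{some draw $w$ at some step $h$ has $f_h^\psi(\bar w)<-\tau$}
\State Let $L$ be the affine function $\psi'\mapsto f_h^{\psi'}(\bar w)$
\Else
\State \emph{Accept} $(\psi,c)$ with score $\underline J=\hat J(\psi)-112\varrho H^2\tau$, and let $L=\hat J/H$
\EndIf
\State $\psi\gets$ the projection of $\psi+(\tau/8)\nabla L$ onto the plans at level $c$
\EndFor
\EndFor
\State Let $(\psi,c)$ be the accepted pair of highest score (if there is none, return any policy)
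\State \Return the policy $\hat\pi$ that at step $h$ draws a fresh $w\sim\textsc{Sample}(h,\psi,c)$ and plays an action maximizing $\ip{\phi_h(s,\cdot)}{w}$
\end{algorithmic}
\end{algorithm}

\para{Sampling (Algorithm~\ref{alg:sample}).} Regression weights can be negative, so $f_h^\psi$ need not be convex. We run the proximal sampler of \citet{lee2021} for a bounded random time and make no claim that its output is close to $p_h$. The conditional law
\[
p_h(w\mid y)\propto\exp\big(-\lambda U_h(w)-\|w-y\|^2/(2\sigma^2)\big)
\]
can be sampled exactly by rejection, in the manner of \citet{liang2023}; see Appendix~\ref{app:stein}.

\begin{algorithm}[H]
\caption{$\textsc{Sample}(h,\psi,c)$}\label{alg:sample}
\begin{algorithmic}[1]
\State $\ell\gets7d/\zeta$, \ $\sigma\gets1/(\ell\sqrt{2d})$, \ $T\gets\lceil144B^2(1+\ell+d\ln(8Bd))/(\sigma\zeta)^2\rceil$
\State Draw $X_0\sim p_h(\cdot\mid0)$
\State For $t=1,\dots,T$, draw $Y_t\sim\mathcal N(X_{t-1},\sigma^2I)$ and then $X_t\sim p_h(\cdot\mid Y_t)$
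\State \Return $X_t$ for $t$ uniform on $\{1,\dots,T\}$
\end{algorithmic}
\end{algorithm}

\section{Main results}

\subsection{Data diversity}
\begin{defn}
Let $\Phi_h^\pi=\E_\pi[\phi_h(s_h,a_h)]$. The coverage coefficient of $\pi$ is
\[
C(\pi)=\max\Big\{1,\ \max_{h}\|\Phi_h^\pi\|_{\Lambda_h^{-1}}\Big\}.
\]
\end{defn}
The number $\|\Phi^\pi_h\|^2_{\Lambda_h^{-1}}$ is the least $A$ such that $(\E_\pi\ip{\phi_h}{w})^2\le A\|w\|^2_{\Lambda_h}$ for all $w$. It is thus the empirical, linear form of the data diversity of \citet{nguyen2024}. \citet{golowich2024}, following \citet{zanette2021}, use the sum of the norms $\|\Phi^\pi_h\|_{\Lambda_h^{-1}}$ over $h$.

\subsection{Offline learning guarantees}
For a sufficiently large absolute constant $c_1$, define the statistical error
\[
\beta=\frac{B+c_1\sqrt{d\ln(2dHn)+\ln(1/\delta)}}{\sqrt n}.
\]
We count real arithmetic operations, Gaussian and uniform draws, greedy maximizations at a given state, and evaluations of $|\cdot|_h$ as elementary operations.

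\begin{theorem}[Upper bound]\label{thm:upper}
Suppose that Assumptions~\ref{ass:ibe} and~\ref{ass:norm} hold. Fix $\kappa\in[1/n,1]$ and $\delta\in(0,1)$, and run Algorithm~\ref{alg:main} with $\zeta=100(\beta+dH\eps/\kappa)$. With probability at least $1-\delta$, its output satisfies, for all policies $\pi$ simultaneously,
\[
\subopt_\pi(\hat\pi)\le\kappa\,\Delta(\pi)+452\,\varrho H^2C(\pi)\,\zeta
=\kappa\,\Delta(\pi)+O\Big(\varrho H^2C(\pi)\Big(\beta+\frac{dH\eps}{\kappa}\Big)\Big).
\]
Computing $\hat\pi$, and drawing an action from it, take $\mathrm{poly}(d,H,n,\ln(1/\delta))$ operations in expectation.
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $H=2$, $d\ge3$, $C\ge4$, $\eps>0$, $n\ge2$, and $z=\min\{1,Cd\eps\}$. Fix $\Delta\in[0,1]$, $\kappa\in(0,1]$, and any offline algorithm. For each of the statements below, there are an MDP satisfying Assumptions~\ref{ass:ibe} and~\ref{ass:norm} with $B=15\sqrt d$, a behavior policy whose independent episodes form $\mathcal D$, and a comparator $\pi$ with $C(\pi)\le C$ almost surely, for which the statement holds.
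\begin{enumerate}
\item[(a)] $\pi$ is optimal and $\E[\subopt_\pi(\hat\pi)]\ge c_0z$.
\item[(b)] $\Delta(\pi)\le\Delta$ and $\E[\subopt_\pi(\hat\pi)]\ge c_0\sqrt{z\Delta}$.
\item[(c)] $\E[\subopt_\pi(\hat\pi)]\ge\kappa\,\Delta(\pi)+c_0\min\{z/\kappa,\sqrt z\}$.
\end{enumerate}
\end{theorem}

To combine the theorems, let $\mathfrak R_n$ be the minimax value of $\E[\subopt_\pi(\hat\pi)]$ over all instances that satisfy the two assumptions and all comparators with $\Delta(\pi)\le\Delta$ and $C(\pi)\le C$ almost surely.

\begin{prop}[The price of misspecification]\label{prop:minimax}
For $H\ge2$, $d\ge3$, $C\ge4$, $B\ge15\sqrt d$, $\eps>0$ and $\Delta\in[0,1]$,
\[
z+\sqrt{z\Delta}\ \lesssim\ \liminf_{n\to\infty}\mathfrak R_n\ \le\ \limsup_{n\to\infty}\mathfrak R_n\ \lesssim\ H^3\big(z+\sqrt{z\Delta}\big).
\]
\end{prop}

We now draw out three consequences.

\para{(I) The amplification factor is $d$.} Take $\eps=1/d$. An online learner can approach the optimal value to within $\tilde O(d^{-1/2})$ \citep{zanette2020}. By Theorem~\ref{thm:lower}(a), an offline learner can lose a constant, even with unlimited data that cover an optimal policy with $C(\pi)\le 4$. Theorem~\ref{thm:upper} with $\varrho=1$ shows that the amplification is never larger than order $Cd$.

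\para{(II) The trade-off between comparators is unavoidable.} A large $\kappa$ favors near-optimal comparators, and a small $\kappa$ favors poor ones. For $\kappa\ge\sqrt z$, Theorem~\ref{thm:lower}(c) shows that the remainder $Cd\eps/\kappa$ in Theorem~\ref{thm:upper} has the smallest possible order. In particular, no algorithm attains the minimax rate for all values of $\Delta$ at once. Taking $\kappa=\sqrt z$ gives the rate $\sqrt{Cd\eps}$ against arbitrary comparators, which is optimal by part~(b).

\para{(III) Statistical noise is not amplified.} The factor $d/\kappa$ multiplies only $\eps$. With $\varrho=1$ and $B=O(\sqrt d)$, the statistical term is $\tilde O(H^2C(\pi)\sqrt{d/n})$ for every $\kappa$. This is the dependence on $d$, $n$ and coverage that \citet{zanette2021} and \citet{nguyen2024} obtain under softmax closedness.

\para{Compared with \citet{golowich2024}.} Their bound is $C(\pi)\,\mathrm{poly}(d,H)(\sqrt\eps+n^{-1/2})$, with the dependence on $B$ suppressed. With the Euclidean working norm, our algorithm needs features only at observed states, and $\kappa=\max\{\sqrt\eps,1/n\}$ recovers a bound of this form. The choice $\kappa=1$ gives a bound linear in $\eps$ for optimal comparators, which answers their question with a polynomial-time algorithm. Their separation between offline and online RL survives for such comparators, but it moves from the exponent of $\eps$ to the exponent of $d$.

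\subsection{Extended discussion}

\para{Other function classes and coverage notions.} Some structure such as linearity is needed. \citet{liu2026} show that greedy Bellman completeness and single-policy coverage do not suffice for general finite classes. They also show that acting greedily on the \emph{most} pessimistic value function can fail, whereas we act on a random pessimistic one. \citet{amortila2024} remove the amplification of misspecification when density ratios are bounded, which is a much stronger requirement than covering one policy's expected features. \citet{zheng2026} gives an efficient offline algorithm under all-policy realizability and all-policy coverage. \citet{fan2026} gives an efficient online algorithm for $\eps=0$, which also combines approximate tests with cutting planes.

\para{What is not settled.} Our bounds are not tight in $H$. The sharp factor $d$ is attained with $\varrho=1$; if $N_h$ cannot be evaluated, our guarantee loses a factor $B$. The hard instances have box-shaped action sets of size exponential in $d$. Greedy maximization over them is easy, but the minimax cost for a bounded number of actions remains open. Finally, the running time is a polynomial of high degree.

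\section{Conclusion}
We determined the cost of inherent Bellman error in linear offline RL as a joint function of the error, the dimension, the coverage, and the quality of the comparator. Greedy action on samples from a pessimistic posterior attains this cost, and approximate stationarity of the sampler is enough for the guarantee.

\appendix

\section{Preparation}

\subsection{Conventions}
Sub-optimality never exceeds $2H$, so Theorem~\ref{thm:upper} is trivial unless $\zeta\le1/56$. We assume this from now on. Assumption~\ref{ass:ibe} remains true when $\eps$ is increased, so in Appendices A and B we let $\eps$ denote $\eps+\kappa\beta/(dH)$. Then $\zeta=100dH\eps/\kappa$, and at every level $c$,
\begin{equation}\label{eq:params}
\beta,\eps\le\frac{\zeta}{100},\qquad B\le\beta\sqrt n\le\sqrt n,\qquad
\xi:=\lambda c\eps=\frac{\kappa}{100H},\qquad
\max\Big\{\frac1\eps,\frac{2\ell}{\zeta}\Big\}\le R:=dHn^2 .
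\end{equation}

For any numbers $y_i\in[-1,1]$, we have $\|\sum_{i:h_i=h}\phi^iy_i\|_{\Sigma_h^{-1}}\le\sqrt n$, because the ridge hat matrix is a contraction. Together with $\|w\|^2_{\Lambda_h}\le N_h(w)^2+\|w\|^2/n$, this gives
\begin{equation}\label{eq:basic}
\|\hat\theta_h\|_{\Lambda_h}\le1,\qquad\|\hat P_hF\|_{\Lambda_h}\le\|F\|_\infty,\qquad\|w\|_{\Lambda_h}\le\sqrt2\,N_h(w).
\end{equation}
Also $\|g_h^w-g_h^{w'}\|_\infty\le N_h(w-w')$. Hence, for a plan at level $c$, the function $f_h^\psi$ is positively homogeneous and $3c$-Lipschitz in $|\cdot|_h$. By \eqref{eq:norm}, $\lambda U_h$ is $\ell$-Lipschitz in the Euclidean norm, since $\ell=7c\lambda$.

The output of Algorithm~\ref{alg:sample} has a density, so a Lipschitz function of $w$ is almost surely differentiable at the sampled point. Wherever $w\mapsto g_h^w(s)$ is differentiable,
\begin{equation}\label{eq:danskin}
\partial_vg_h^w(s)=\ip{\phi_h(s,a)}{v}\le g_h^v(s)\quad\text{for every action $a$ that is greedy for $w$.}
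\end{equation}

\subsection{Bias and noise}
For $2\le h\le H$ and a bounded function $F$ of the state at step $h$, define
\begin{align*}
\bias_h(F)&=\dist_{h-1}(P_{h-1}F),\\
\noise_h(F)&=\frac1{\sqrt n}\Big\|\sum_{i:h_i=h-1}\phi^i\big(F(\tilde s^i)-P_{h-1}F(s^i,a^i)\big)\Big\|_{\Sigma_{h-1}^{-1}} .
\end{align*}
We set both to zero for $h\in\{1,H+1\}$; at step $H+1$ we only use $F=0$. Both are seminorms, with $\bias_h(F)\le\|F\|_\infty$ and $\noise_h(F)\le2\|F\|_\infty$. They therefore satisfy the triangle inequality for integrals of families of functions that are bounded and continuous in the supremum norm. Assumption~\ref{ass:ibe} gives $\bias_h(g_h^w)\le\eps|w|_h$.

\begin{lemma}\label{lem:conc}
There is an event $\mathcal G$ of probability at least $1-\delta/2$ on which, for all $h$,
\begin{gather*}
\Big\|\sum_{i:h_i=h}\phi^i\big(r^i-r_h(s^i,a^i)\big)\Big\|_{\Sigma_h^{-1}}\le\beta\sqrt n,\\
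\noise_h(g_h^w-g_h^{w-v})\le\beta\quad\text{whenever }|v|_h\le1,\ |w|_h\le R .
\end{gather*}
In particular, taking $w=v$ gives $\noise_h(g_h^v)\le\beta$ for $|v|_h\le1$.
\end{lemma}
\begin{proof}
Take $(1/n)$-nets, in the norm $|\cdot|_h$, of the balls of radii $1$ and $R$. They have at most $(3n)^d$ and $(3nR)^d$ points. Each function $g_h^w-g_h^{w-v}$ takes values in $[-1,1]$, as do the rewards, so the centered terms are conditionally $1$-sub-Gaussian. Apply Lemma~\ref{lem:selfnorm} to the rewards and to each pair of net points, and take a union bound over these and over $h$. Moving $(v,w)$ to the nets changes the function by at most $3/n$, and hence its noise by at most $6/n$. The total is at most $\beta$ if $c_1$ is large enough.
\end{proof}

\subsection{Decoupling lemma}
\begin{lemma}\label{lem:dec}
On $\mathcal G$, let $\psi$ be a plan at level $c$, let $\iota\in\{0,1\}$, and suppose that $\|\iota r_h+P_hF-\ip{\phi_h}{v}\|_\infty\le e$. Then
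\[
|\ip{\psi_h}{\iota\hat\theta_h+\hat P_hF-v}|\le c\,\big(\iota\beta+\noise_{h+1}(F)+e+\beta N_h(v)\big).
\]
\end{lemma}
\begin{proof}
We have
\[
\Sigma_h(\iota\hat\theta_h+\hat P_hF-v)=\sum_{i:h_i=h}\phi^i\big(\iota r^i+F(\tilde s^i)-\ip{\phi^i}{v}\big)-v .
\]
Split each residual into reward noise, transition noise, and an approximation error of size at most $e$. Take $\Sigma_h^{-1}$-norms and divide by $\sqrt n$. Since $\|v\|/\sqrt n\le\beta N_h(v)$, the $\Lambda_h$-norm of $\iota\hat\theta_h+\hat P_hF-v$ is at most the bracket in the statement. The Cauchy--Schwarz inequality concludes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

We use four lemmas. The first says that the sampler supports integration by parts, and the second that accepted plans keep the samples inside the unit ball. The third turns the score of an accepted plan into a guarantee. The fourth says that a plan with a high score is found. Throughout, $q_h$ is the law of $\textsc{Sample}(h,\psi,c)$.

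\begin{lemma}[Integration by parts without mixing]\label{lem:stein}
For every plan, every bounded Lipschitz $G:\R^d\to\R$, and every $v\in\R^d$,
\[
\big|\E_{q_h}[\partial_vG]-\lambda\E_{q_h}[G\,\partial_vU_h]\big|\le\frac{\zeta}{2B}\|G\|_\infty\|v\| .
\]
Each draw from $p_h(\cdot\mid y)$ takes $O(1)$ evaluations of $U_h$ in expectation.
\end{lemma}

\begin{lemma}[Confinement]\label{lem:conf}
With probability at least $1-\delta/2$, every accepted pair $(\psi,c)$ satisfies
\begin{equation}\label{eq:conf}
q_h(|w|_h>1)\le\zeta\qquad\text{for all }h.
\end{equation}
\end{lemma}

\begin{lemma}[Certificate]\label{lem:cert}
On $\mathcal G$, let $\psi$ be a plan at a level $c$ with $56\varrho H\tau\le1$, and suppose that \eqref{eq:conf} holds. Let $\hat\pi$ be the associated policy and $\underline J=\hat J(\psi)-112\varrho H^2\tau$. Then $J^*-J(\hat\pi)\le(1+\kappa)(J^*-\underline J)$.
\end{lemma}

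\begin{lemma}[Search]\label{lem:search}
On $\mathcal G$, for every level $c$ that the algorithm visits and every $\pi$ with $C(\pi)\le c$, some plan accepted at level $c$ has $\hat J(\psi)\ge J(\pi)-H\tau$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:upper}}
Work on the intersection of $\mathcal G$ with the event of Lemma~\ref{lem:conf}. Fix $\pi$, let $c$ be the power of two in $[C(\pi),2C(\pi))$, and let $\tau=c\zeta$. If $56\varrho H\tau>1$, then $452\varrho H^2C(\pi)\zeta\ge226\varrho H^2\tau>2H$, and there is nothing to prove.

Otherwise, Lemma~\ref{lem:search} shows that the highest score is at least $J(\pi)-113\varrho H^2\tau$. Lemma~\ref{lem:cert}, applied to the pair that attains it, gives
\[
J^*-J(\hat\pi)\le(1+\kappa)\big(\Delta(\pi)+113\varrho H^2\tau\big)\le(1+\kappa)\Delta(\pi)+452\varrho H^2C(\pi)\zeta .
\]
Subtracting $\Delta(\pi)$ proves the bound. Since $1/\zeta$ and $B$ are at most $\sqrt n$, the numbers $K$, $M$, $T$ and the number of levels are polynomial. One evaluation of $U_h$ uses at most $n$ greedy maximizations and one evaluation of $|\cdot|_h$. \qed

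\subsection{Proof of Lemma~\ref{lem:stein}}\label{app:stein}
Write $V=\lambda U_h$ and $p=p_h$.

\para{Step 1: The conditional law.} Define $\tilde\sigma$ by $\tilde\sigma^{-2}=\sigma^{-2}-\ell^2=(2d-1)\ell^2$, so that $\tilde\sigma^2\le2\sigma^2$. Propose $x\sim\mathcal N(y,\tilde\sigma^2I)$ and keep it with probability
\[
A(x)=\exp\Big(V(y)-V(x)-\tfrac12-\tfrac{\ell^2}{2}\|x-y\|^2\Big).
\]
Since $|V(x)-V(y)|\le\ell\|x-y\|\le\frac12+\frac{\ell^2}2\|x-y\|^2$, we have $\exp(-1-\ell^2\|x-y\|^2)\le A(x)\le1$. A kept point has law $p(\cdot\mid y)$. By Jensen's inequality and $\ell^2d\tilde\sigma^2\le1$, a proposal is kept with probability at least $e^{-2}$. This proves the claim about the cost. It also shows that $p(\cdot\mid y)$ is at most $e^2$ times the proposal density, so
\begin{equation}\label{eq:second}
\E_{x\sim p(\cdot\mid y)}\ip{v}{x-y}^2\le2e^2\sigma^2\|v\|^2 .
\end{equation}

\para{Step 2: The initial divergence.} Let $Z=\int e^{-V}$ and $Z_0=\int e^{-V(x)-\|x\|^2/(2\sigma^2)}dx$. Then $p(x\mid0)/p(x)\le Z/Z_0$. We have
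\[
V(x)\ge\lambda c\,(|x|_h-4)\ge\frac\ell7\Big(\frac{\|x\|_1}{B\sqrt d}-4\Big),
\]
so $Z\le e^{\ell}(14B\sqrt d/\ell)^d$. From $V(x)\le\ell\|x\|$ and Jensen's inequality, $Z_0\ge(2\pi\sigma^2)^{d/2}/e$. Writing $\mu_t$ for the law of $X_t$, we obtain
\[
\KL(\mu_0\|p)\le K_0:=1+\ell+d\ln(8Bd).
\]

\para{Step 3: Dissipation.} We track the decrease of relative entropy along the chain, as in \citet{chen2022}. Let $\bar p$ be the law of $(X,Y)$ when $X\sim p$ and $Y\sim\mathcal N(X,\sigma^2I)$. Under $\bar p$, the conditional law of $X$ given $Y=y$ is $p(\cdot\mid y)$. Let $Q_t$ and $Q_t'$ be the laws of $(X_{t-1},Y_t)$ and $(X_t,Y_t)$, and let a superscript $Y$ denote the second marginal. The chain rule, applied in both orders, and the data processing inequality give
\[
\KL(\mu_{t-1}\|p)=\KL(Q_t\|\bar p)=\KL(Q_t^Y\|\bar p^Y)+\KL(Q_t\|Q_t')\ge\KL(\mu_t\|p)+\KL(Q_t\|Q'_t).
\]
Hence $\sum_{t\le T}\KL(Q_t\|Q_t')\le K_0$.

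\para{Step 4: Integration by parts.} Let $\Xi(x,y)=G(x)\ip{v}{x-y}$. Integrating by parts against $p(\cdot\mid y)$, which is locally Lipschitz and has Gaussian tails, gives
\[
\E_{\mu_t}[\partial_vG-G\,\partial_vV]=\sigma^{-2}\,\E_{Q_t'}\Xi .
\]
Under $Q_t$, the increment $y-x$ is centered and independent of $x$, so $\E_{Q_t}\Xi=0$. Use the Cauchy--Schwarz inequality, the bound $\int(\sqrt{dQ_t}-\sqrt{dQ_t'})^2\le\KL(Q_t\|Q'_t)$, and \eqref{eq:second}:
\[
|\E_{Q_t'}\Xi-\E_{Q_t}\Xi|\le\sqrt{2\big(\E_{Q_t}\Xi^2+\E_{Q_t'}\Xi^2\big)\KL(Q_t\|Q_t')}\le6\sigma\|G\|_\infty\|v\|\sqrt{\KL(Q_t\|Q_t')}.
\]
Averaging over $t$ bounds the error in the lemma by $6\sigma^{-1}\sqrt{K_0/T}\,\|G\|_\infty\|v\|$. The choice of $T$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:conf}}
Suppose that $q_h(f_h^\psi(\bar w)<-\tau)>\zeta/3$. Given the past, the $M$ draws all miss this set with probability at most $e^{-M\zeta/3}\le\zeta\delta/(2HK)$. There are at most $HK/\zeta$ such tests. So with probability at least $1-\delta/2$, every accepted pair has $q_h(f_h^\psi(\bar w)<-\tau)\le\zeta/3$ for all $h$. Since $f_h^\psi(\bar w)\ge-3c$, this implies $\E_{q_h}f_h^\psi(\bar w)\ge-2\tau$.

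The vector field $w\mapsto\bar w$ is Lipschitz, and its coordinates are bounded by $B$. Its divergence is $d$ inside the unit ball and $(d-1)/|w|_h$ outside. By homogeneity, almost everywhere
\[
\ip{\bar w}{\nabla U_h(w)}=f_h^\psi(\bar w)+4c\,\mathbf 1\{|w|_h>1\}.
\]
Apply Lemma~\ref{lem:stein} to the $i$th coordinate of $\bar w$ in the $i$th coordinate direction, and sum over $i$:
\[
\E_{q_h}f_h^\psi(\bar w)+4c\,q_h(|w|_h>1)\le\frac{d+d\zeta/2}{\lambda}\le2\tau .
\]
Therefore $q_h(|w|_h>1)\le\tau/c=\zeta$. This step is the reason for the factor $d$ in $\lambda$. \qed

\subsection{Proof of Lemma~\ref{lem:cert}}
The core of the proof is a statement about a single step. For a linear function $\ip{\phi_h}{v}$, it gives a lower bound $F^-$ on what $\hat\pi$ obtains and a lower bound $F^+$ on what the best action obtains. Whatever $F^-$ loses relative to the plan, $F^+$ gains $2H/\kappa$ times as much.

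\begin{lemma}\label{lem:step}
Under the conditions of Lemma~\ref{lem:cert}, for every $h$ and $v\in\R^d$ there are a number $\Gamma\ge0$ and functions $F^-,F^+$ such that
\begin{enumerate}
\item[(i)] $F^-(s)\le\E_{a\sim\hat\pi_h(\cdot|s)}\ip{\phi_h(s,a)}{v}$ and $F^+(s)\le g_h^v(s)$ for all $s$;
\item[(ii)] $\|F^\pm\|_\infty\le(1+\frac1{2H})N_h(v)$ and $\noise_h(F^\pm)\le5\zeta|v|_h$;
\item[(iii)] $\hat E_h^\psi[F^-]-3c\,\bias_h(F^-)\ge\ip{\psi_h}{v}-\frac{\kappa}{2H}\Gamma-21\tau|v|_h$;
\item[(iv)] $\hat E_h^\psi[F^+]-3c\,\bias_h(F^+)\ge\ip{\psi_h}{v}+\Gamma-21\tau|v|_h$.
\end{enumerate}
\end{lemma}

\begin{proof}
The case $v=0$ is trivial, and the claims scale with $v$, so assume $|v|_h=1$. We drop the indices $h$ and $\psi$ from $f,g,U,\hat E,\bias,\noise$ and $|\cdot|$, and write $\E$ for the expectation over $w\sim q_h$. Put $\gamma=6c\eps$, which is at most $\tau$, and
\[
\Gamma=\Big(\max_{w\in\R^d}\big\{f(w)-f(w-v)-\gamma|w|\big\}\Big)_+ .
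\]
The maximum is attained because $|f(w)-f(w-v)|\le3c$ and $\gamma>0$.

\para{Step 1: Removing the oscillations of $f$ along $v$.} By homogeneity, $f(w)-f(w-tv)\le\Gamma t+\gamma|w|$ for all $t\ge0$. Hence
\[
\tilde f(w)=\inf_{t\ge0}\{f(w-tv)+\Gamma t\}
\]
satisfies $f(w)-\gamma|w|\le\tilde f(w)\le f(w)$. It is $3c$-Lipschitz, and $\tilde f(w+tv)\le\tilde f(w)+\Gamma t$ for $t\ge0$. Define
\[
u=\min\{f-\tilde f,\gamma\}\in[0,\gamma],\qquad\omega=e^{\lambda u},\qquad D=\partial_v(U-u).
\]
Since $\lambda\gamma=6\xi\le0.06$, we have $1\le\omega\le1+7\xi\le1.07$. The function $f-u=\max\{\tilde f,f-\gamma\}$ is $3c$-Lipschitz and equals $\tilde f$ on the unit ball. So, almost everywhere, $|D|\le7c$, and $D\le\Gamma$ on the unit ball.

Apply Lemma~\ref{lem:stein} to $\omega G$ and use $\|v\|\le B$. For every bounded Lipschitz $G$,
\begin{equation}\label{eq:stein2}
\big|\E[\omega\,\partial_vG]-\lambda\E[\omega DG]\big|\le\zeta\|G\|_\infty .
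\end{equation}
The choice $G=1$ gives $|\E[\omega D]|\le\zeta/\lambda\le\tau$. With \eqref{eq:conf}, it follows that
\begin{equation}\label{eq:absD}
\E[\omega|D|]=2\E[\omega D_+]-\E[\omega D]\le2.14\,(\Gamma+7c\zeta)+\tau\le3\Gamma+16\tau .
\end{equation}

\para{Step 2: The function $F^-$.} Let $\bar\omega=\E\omega$ and
\[
F^-(s)=g^v(s)-\E\big[\omega\,\big(g^v(s)-\partial_vg^w(s)\big)\big]=\E[\omega\,\partial_vg^w(s)]-(\bar\omega-1)\,g^v(s).
\]
By \eqref{eq:danskin}, $g^v(s)-\partial_vg^w(s)\ge0$. Since $\omega\ge1$, we get $F^-(s)\le\E[\partial_vg^w(s)]$, which is (i) for $F^-$. Moreover $\|F^-\|_\infty\le(2\bar\omega-1)N_h(v)\le(1+14\xi)N_h(v)$, which is the first half of (ii).

\para{Step 3: The predicted mean of $F^-$.} The functional $\hat E$ is a finite combination of point evaluations, so
\[
\hat E[F^-]=\ip{\psi_h}{v}+\E[\omega\,\partial_vf]-(\bar\omega-1)f(v).
\]
Write $\partial_vf=D+\partial_vu-4c\,\partial_v(|w|-1)_+$. We bound the three resulting terms. First, $\E[\omega D]\ge-\tau$. Second, \eqref{eq:stein2} with $G=u$ and \eqref{eq:absD} give
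\[
|\E[\omega\,\partial_vu]|\le6\xi(3\Gamma+16\tau)+\zeta\gamma\le18\xi\Gamma+2\tau .
\]
Third, by \eqref{eq:conf}, the last term contributes at most $1.07\cdot4c\zeta\le5\tau$ in absolute value. Finally, taking $w=v$ in the definition of $\Gamma$ gives $f(v)\le\Gamma+\gamma$, so $(\bar\omega-1)f(v)\le7\xi\Gamma+\tau$. Altogether,
\begin{equation}\label{eq:mean}
\hat E[F^-]\ge\ip{\psi_h}{v}-25\xi\Gamma-9\tau .
\end{equation}

\para{Step 4: The bias of $F^-$.} Fix $s$ and let $G(w)=g^{\bar w}(s)$, so $\|G\|_\infty\le1$. Inside the unit ball, $\partial_vG=\partial_vg^w(s)$. Outside it, $G=g^w(s)/|w|$ and
\[
|\partial_vG-\partial_vg^w(s)|\le\Big(1-\frac1{|w|}\Big)+\frac1{|w|}=1 .
\]
By \eqref{eq:conf} and \eqref{eq:stein2}, the function $s\mapsto\E[\omega\,\partial_vg^w(s)]$ is therefore uniformly within $3\zeta$ of the mixture $\lambda\E[\omega D\,g^{\bar w}]$. Each $g^{\bar w}$ has bias at most $\eps$, and so does $g^v$. Using \eqref{eq:absD},
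\[
c\,\bias(F^-)\le\xi(3\Gamma+16\tau)+3\tau+7\xi c\eps\le3\xi\Gamma+4\tau .
\]
With \eqref{eq:mean}, this gives $\hat E[F^-]-3c\,\bias(F^-)\ge\ip{\psi_h}{v}-34\xi\Gamma-21\tau$. Since $34\xi\le\kappa/(2H)$, claim (iii) follows.

\para{Step 5: The noise of $F^-$.} Let $t=\zeta/(2\ell)$, fix $s$, and let
\[
G(w)=g^w(s)-\frac1t\int_0^tg^{w-rv}(s)\,dr .
\]
Then $G$ is Lipschitz, $\|G\|_\infty\le t$, and $\partial_vG=\partial_vg^w(s)-(g^{w/t}-g^{w/t-v})(s)$. By \eqref{eq:stein2} and $\lambda|D|\le\ell$, we have $|\E[\omega\,\partial_vG]|\le t(1.07\ell+\zeta)\le\zeta$. So $\E[\omega\,\partial_vg^w]$ is uniformly within $\zeta$ of $\E[\omega\,(g^{w/t}-g^{w/t-v})]$. When $|w|\le1$, the function $g^{w/t}-g^{w/t-v}$ has noise at most $\beta$, by Lemma~\ref{lem:conc} and $1/t\le R$. It always has noise at most $2$. Hence
\[
\noise(F^-)\le2\zeta+1.07(\beta+2\zeta)+7\xi\beta\le5\zeta ,
\]
which completes (ii) for $F^-$.

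\para{Step 6: The function $F^+$.} If $\Gamma=0$, take $F^+=F^-$. Otherwise, let $w^\circ$ attain the maximum in the definition of $\Gamma$, and set $F^+=g^{w^\circ}-g^{w^\circ-v}$. Subadditivity gives $F^+\le g^v$, and $\|F^+\|_\infty\le N_h(v)$. Since $\gamma|w^\circ|\le3c$, we have $|w^\circ|\le1/\eps\le R$, so $\noise(F^+)\le\beta$. Finally,
\[
\hat E[F^+]=\ip{\psi_h}{v}+\Gamma+\gamma|w^\circ|,\qquad
3c\,\bias(F^+)\le3c\eps(2|w^\circ|+1)\le\gamma|w^\circ|+\tau .
\]
This proves (iv).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
For each $j\in\{0,\dots,H\}$ we run a backward recursion, called run $j$. Set $F_{H+1}=0$. For $h=H,\dots,1$, let $v_h$ attain $\dist_h(r_h+P_hF_{h+1})$, and apply Lemma~\ref{lem:step} to $v_h$ to obtain $\Gamma_h$ and $F^\pm$. Then set
\[
(F_h,G_h)=\begin{cases}(F^-,\,-\frac{\kappa}{2H}\Gamma_h)&\text{if }h>j,\\ (F^+,\ \Gamma_h)&\text{if }h\le j.\end{cases}
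\]
All choices are made by fixed rules. Hence, for $h\ge j\geq 1$, the pair $(v_h,\Gamma_h)$ is the same in run $j$ as in run $0$.

\para{One run.} Let $b_h=\bias_h(F_h)$ and $S=\sum_hb_h$, recalling that $b_1=b_{H+1}=0$. By the choice of $v_h$,
\begin{equation}\label{eq:fit}
\|r_h+P_hF_{h+1}-\ip{\phi_h}{v_h}\|_\infty\le\eps+b_{h+1}.
\end{equation}
With (ii), this gives $N_h(v_h)\le2+b_{h+1}+(1+\frac1{2H})N_{h+1}(v_{h+1})$, where the last term is absent for $h=H$. Therefore $|v_h|_h\le W:=2\varrho(2H+S)$ for all $h$.

By Lemma~\ref{lem:dec}, \eqref{eq:fit}, (ii) and \eqref{eq:params},
\[
\ip{\psi_h}{v_h}\ge\ip{\psi_h}{\hat\theta_h}+\hat E^\psi_{h+1}[F_{h+1}]-cb_{h+1}-6\tau W .
\]
By (iii) or (iv), $\hat E_h^\psi[F_h]\ge\ip{\psi_h}{v_h}+3cb_h+G_h-21\tau W$. Chaining these two inequalities over $h$ gives
\[
F_1(s_1)\ge\hat J(\psi)+\sum_hG_h+2cS-27H\tau W .
\]

Put $J_0=J(\hat\pi)$ and $J_j=J^*$ for $j\ge1$. In run $0$, (i) and \eqref{eq:fit} bound $F_h$ by the Bellman backup of $F_{h+1}$ under $\hat\pi_h$, plus $\eps+b_{h+1}$. In every other run they give the same bound with the optimal backup. Backward induction yields $F_1(s_1)\le J_j+H\eps+S$. Since $c\ge1$ and $\eps\le\tau W$,
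\begin{equation}\label{eq:run}
J_j\ge\hat J(\psi)+\sum_hG_h+S-28H\tau W=\underline J+\sum_hG_h+(1-56\varrho H\tau)S\ge\underline J+\sum_hG_h .
\end{equation}

\para{Combining the runs.} Let $\Gamma_h$ now denote the values in run $0$, and define
\[
A_j=J^*-\underline J+\frac{\kappa}{2H}\sum_{h>j}\Gamma_h .
\]
In run $j\ge1$, we have $G_h\ge0$ for $h<j$ and $G_j=\Gamma_j$. So \eqref{eq:run} gives $0\le\Gamma_j\le A_j$, and therefore
\[
A_{j-1}=A_j+\frac\kappa{2H}\Gamma_j\le\Big(1+\frac{\kappa}{2H}\Big)A_j .
\]
In run $0$, \eqref{eq:run} gives $J^*-J(\hat\pi)\le A_0$. Finally, $A_0\le e^{\kappa/2}A_H\le(1+\kappa)(J^*-\underline J)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:search}}
The sequence $\Phi^\pi=(\Phi_h^\pi)_h$ is a plan at level $c$. We first show that
\begin{equation}\label{eq:feas}
f_h^{\Phi^\pi}(w)\ge-\tau/2\quad\text{for }|w|_h\le1,\qquad\hat J(\Phi^\pi)\ge J(\pi)-H\tau/2 .
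\end{equation}
For $h=1$ the slack is nonnegative. For $h\ge2$, let $\theta$ attain $\dist_{h-1}(P_{h-1}g_h^w)\le\eps$, so that $N_{h-1}(\theta)\le2$. Lemmas~\ref{lem:conc} and~\ref{lem:dec} give
\[
\hat E_h^{\Phi^\pi}[g_h^w]\ge\ip{\Phi_{h-1}^\pi}{\theta}-c(3\beta+\eps)\ge\E_\pi[g_h^w(s_h)]-c(3\beta+2\eps)\ge\ip{\Phi_h^\pi}{w}-\tau/2 .
\]
The same argument with $\iota=1$ and $F=0$ gives $\ip{\Phi_h^\pi}{\hat\theta_h}\ge\E_\pi[r_h(s_h,a_h)]-\tau/2$. This proves \eqref{eq:feas}.

Suppose that no plan accepted at level $c$ has $\hat J(\psi)\ge J(\pi)-H\tau$. By \eqref{eq:feas}, every iteration then has $L(\Phi^\pi)-L(\psi)\ge\tau/2$, in either branch. In the coordinates $y$, \eqref{eq:basic} gives $\|\nabla L\|\le2$. Projection does not increase the distance to $\Phi^\pi$. So each iteration decreases the squared distance to $\Phi^\pi$ by at least
\[
2\cdot\frac\tau8\cdot\frac\tau2-4\Big(\frac\tau8\Big)^2=\frac{\tau^2}{16}.
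\]
The initial squared distance is at most $Hc^2<K\tau^2/16$, a contradiction. \qed

\section{Proof of Theorem~\ref{thm:lower}}

We first reduce the theorem to a one-step guessing problem, and then give two instances of that problem. Index coordinates by $0,1,\dots,D$ with $D=d-1$, and call coordinates $1,\dots,D$ \emph{hidden}. Let $e_0,\dots,e_D$ be the standard basis, and put $\eta=C\eps/6$.

\subsection{Reduction to one step}
A \emph{gadget} is a finite set of states $x$, each with a finite set $\mathcal A(x)\subset[-1,1]^d$ of action vectors, together with a reference distribution $\mu_0$ on states and a finite family of \emph{worlds} $(\mu,\vartheta)$. In each world, $\mu$ is a distribution on states, and $\vartheta\in\R^d$ has $\vartheta_0=1$ and $\|\vartheta\|_1\le2$. Write
\[
\Psi_\mu(w)=\E_{x\sim\mu}\max_{\chi\in\mathcal A(x)}\ip{\chi}{w}.
\]
We require that
\begin{enumerate}
\item[(G1)] $0\in\mathcal A(x)$ for every $x$ in the support of $\mu_0$;
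\item[(G2)] the convex hull of all action vectors contains $\{0\}\times[-1,0]^D$;
\item[(G3)] $|\Psi_\mu(w)-\Psi_{\mu_0}(w)|\le\eta\|w\|_1$ for every world and every $w$.
\end{enumerate}
A \emph{rule} selects a random $\chi\in\mathcal A(x)$ given $x$. Its payoff in a world is $\E\ip{\chi}{\vartheta}$ with $x\sim\mu$. It is \emph{balanced} in that world if the hidden coordinates of $\E\chi$ vanish.

\begin{lemma}\label{lem:reduce}
Every gadget yields one MDP with $H=2$ per world, satisfying Assumptions~\ref{ass:ibe} and~\ref{ass:norm} with $B=15\sqrt d$, such that the features and the law of the data do not depend on the world. Each rule defines a policy of return $(7+\text{payoff})/9$, and a rule of maximal payoff defines an optimal policy. Balanced rules have $C(\pi)\le C$. For every algorithm there is a single rule whose return, in every world, is at least the algorithm's expected return.
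\end{lemma}

\begin{proof}
Let $c=C/2\ge2$. Action sets are made equal in size by duplicating actions.

At step 1 all rewards are zero. The initial state has two actions. The action \emph{go} has feature $e_0$ and leads to $x\sim\mu$. The action \emph{probe} has feature $e_0/c$ and leads to a copy $x'$ of a state $x\sim\mu_0$. To make $N_1$ a norm, add states with features $e_1,\dots,e_D$ that lead to a state with zero features. At step 2, the action $\chi$ has feature $7e_0+\chi$ at $x$ and feature $(7e_0+\chi)/c$ at $x'$. The reward is $\ip{\phi_2}{\vartheta}/9$, deterministically.

\emph{Assumptions.} The rewards are linear. By (G2), $N_2(w)\ge7|w_0|$ and $2N_2(w)\ge\sum_{k\ge1}|w_k|$, so $\|w\|_1\le3N_2(w)$. Approximate $P_1g_2^w$ by the linear function with parameter $(7w_0+\Psi_\mu(w))e_0$. This is exact except at \emph{probe}, where by (G3) the error is at most $\eta\|w\|_1/c\le\eps N_2(w)$. Finally, divide the step-2 features by $\sqrt{d+63}$, leaving the rewards unchanged. This preserves Assumption~\ref{ass:ibe} and gives Assumption~\ref{ass:norm}, since $3\sqrt{d+63}\le15\sqrt d$.

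\emph{Data.} The behavior policy plays \emph{probe} and then $\chi=0$, which (G1) allows. Its reward at step 2 is $7/(9c)$ in every world, so the law of the data does not depend on the world. Log the first $n$ transitions, of which at least $n/3$ belong to each step.

\emph{Coverage.} A rule defines the policy that plays \emph{go} and then follows the rule. If the rule is balanced, its expected feature at each step is a multiple of the single feature logged at that step, with coefficient at most $8c/7$. Hence $C(\pi)\le\sqrt3\cdot8c/7\le C$.

\emph{Returns.} After \emph{go} the reward is always in $[5/9,1]$, and after \emph{probe} it is at most $1/2$. So replacing \emph{probe} by \emph{go}, followed by any action, improves every policy in every world. After this replacement, average the algorithm's policy over the data and its own randomness. The result is a rule that does not depend on the world.
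\end{proof}

\subsection{Proof of part (a)}
The gadget has the following states.
\begin{itemize}
\item A state $x_{\{j,k\}}$ for each pair of distinct hidden coordinates, with actions $e_j$ and $e_k$.
\item A state $y_0$ with actions $\{0\}\times\{-1,0\}^D$.
\item A state $y_j$ for each hidden $j$, with those actions of $y_0$ whose $j$th coordinate is $-1$.
\item A state $o$ whose only action is $0$.
\end{itemize}
Let $p=\min\{1/2,(D-1)\eta\}$. The reference distribution puts mass $p$ on $y_0$ and the rest on $o$. World $j\in\{1,\dots,D\}$ has $\vartheta=e_0+e_j$. Its distribution $\mu_j$ puts mass $p$ on $y_j$, spreads mass $p$ uniformly over the states $x_{\{j,k\}}$ with $k\ne j$, and puts the rest on $o$.

Conditions (G1) and (G2) are immediate. With $k$ ranging over the hidden coordinates,
\[
\Psi_{\mu_0}(w)=p\sum_k(-w_k)_+,\qquad
\Psi_{\mu_j}(w)=p\Big(\sum_{k\ne j}(-w_k)_+-w_j+\frac1{D-1}\sum_{k\ne j}\max\{w_j,w_k\}\Big).
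\]
If each $\max\{w_j,w_k\}$ is replaced by $\max\{w_j,0\}$, the two expressions coincide. Each replacement changes its term by at most $|w_k|$. So the two functions differ by at most $p\|w\|_1/(D-1)$, which gives (G3).

In world $j$, the rule that plays $e_j$ at $x_{\{j,k\}}$ and $-e_j$ at $y_j$ has maximal payoff and is balanced. Now draw $j$ uniformly. Given that the state is a particular pair, each of its two elements is equally likely to be $j$. So any fixed rule plays the wrong action there with probability $1/2$, at a cost of $1$. Hence it loses at least $p/2$ in some world. By Lemma~\ref{lem:reduce}, $\E[\subopt_\pi(\hat\pi)]\ge p/18$ in that world. Since $D-1\ge d/3$, we have $p\ge z/18$. \qed

\subsection{Proof of parts (b) and (c)}
\citet{golowich2024} use nearly identical states at which the greedy action differs. We use a two-state form of that idea in all hidden coordinates at once. Take $\alpha,m,u\in(0,1]$ with
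\begin{equation}\label{eq:gadget}
m\alpha\le z/9,\qquad mu\ge2\alpha .
\end{equation}
The states are $x\in\{-1,1\}^D$, and $\mu_0$ is uniform. The actions at $x$ are $\chi=(\alpha\ip{a}{x}/D,\ a)$ for $a\in\{-1,0,1\}^D$. World $0$ is $(\mu_0,e_0)$. For each hidden $j$ and $b\in\{-1,1\}$, world $(j,b)$ has density $1+bmx_j$ with respect to $\mu_0$, and $\vartheta=e_0-bu\,e_j$.

Condition (G1) is clear, and (G2) follows by averaging the action $a$ at $x$ and at $-x$. We have
\[
\max_{\chi\in\mathcal A(x)}\ip{\chi}{w}=\sum_{k=1}^D|w_k+\alpha x_kw_0/D| .
\]
World $(j,b)$ changes the mean of only the $j$th term, and by at most $m\alpha|w_0|/D$. Since $m\alpha\le z/9\le D\eta$, condition (G3) holds.

Let $\bar a(x)$ be the mean of $a$ under the algorithm's rule, and let $y=\E_{\mu_0}\ip{\bar a(x)}{x}/D$. There are two cases.

\emph{Case $y\le1/2$.} In world $0$, the rule $a=x$ is balanced and has the maximal payoff $\alpha$, while the algorithm's rule has payoff $\alpha y$. So for an optimal comparator,
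\begin{equation}\label{eq:case1}
\E[\subopt_\pi(\hat\pi)]\ge\alpha/18 .
\end{equation}

\emph{Case $y>1/2$.} The payoff of the algorithm's rule in world $(j,b)$ is
\[
\E_{\mu_0}\Big[(1+bmx_j)\big(\alpha\ip{\bar a(x)}{x}/D-bu\,\bar a_j(x)\big)\Big].
\]
Its average over $j$ and $b$ is $(\alpha-mu)y\le-mu/4$. The rule $a=0$ is balanced and has payoff $0$, and no rule has payoff above $\alpha+u\le3u/2$. So in some world, with the rule $a=0$ as comparator,
\begin{equation}\label{eq:case2}
\Delta(\pi)\le u/6,\qquad\E[\subopt_\pi(\hat\pi)]\ge mu/36\ge\alpha/18 .
\end{equation}

For part (b), the case $\Delta\le z$ follows from part (a). If $\Delta>z$, take $u=\Delta$, $m=\sqrt{z/\Delta}$ and $\alpha=\sqrt{z\Delta}/9$. These satisfy \eqref{eq:gadget}, and both \eqref{eq:case1} and \eqref{eq:case2} give the claim.

For part (c), the case $\kappa\ge1/12$ follows from part (a). If $\kappa<1/12$, take $u=1$, $m=\max\{12\kappa,\sqrt z\}$ and $\alpha=z/(9m)\le m/9$. These satisfy \eqref{eq:gadget}. In the second case, \eqref{eq:case2} gives
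\[
\E[\subopt_\pi(\hat\pi)]-\kappa\Delta(\pi)\ge\frac m{36}-\frac\kappa6\ge\frac m{72}\ge\frac\alpha{18}.
\]
In the first case, \eqref{eq:case1} gives the same bound. Finally, $\alpha\ge\min\{z/\kappa,\sqrt z\}/108$. \qed

\section{Proof of Proposition~\ref{prop:minimax}}
The lower bound follows from parts (a) and (b) of Theorem~\ref{thm:lower}. For $H>2$, append steps that are not logged, at which the process stays in a state with zero features and rewards. States with basis features, leading to that state, keep Assumption~\ref{ass:norm} valid.

For the upper bound, the case $Cd\eps\ge1$ follows from $\subopt_\pi(\hat\pi)\le2H$. Otherwise $z=Cd\eps$. Apply Theorem~\ref{thm:upper} with $|\cdot|_h=N_h$ and $\delta=1/n$. Take $\kappa=1$ if $\Delta\le z$ and $\kappa=\sqrt{z/\Delta}$ otherwise; this is at least $1/n$ for large $n$. Then $\kappa\Delta\le\sqrt{z\Delta}$ and $z/\kappa\le z+\sqrt{z\Delta}$. The term involving $\beta$ and the contribution $2H/n$ of the failure event vanish as $n\to\infty$. \qed

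\section{Support lemma}
\begin{lemma}[{\citealp[Theorem~1]{abbasi2011}}]\label{lem:selfnorm}
Let $(\mathcal F_i)$ be a filtration. Let $x_i\in\R^d$ be $\mathcal F_{i-1}$-measurable with $\|x_i\|\le1$. Let $\eta_i$ be $\mathcal F_i$-measurable, and centered and $1$-sub-Gaussian given $\mathcal F_{i-1}$. Put $\Sigma=I+\sum_{i\le n}x_ix_i^\top$. With probability at least $1-\delta$,
\[
\Big\|\sum_{i\le n}x_i\eta_i\Big\|^2_{\Sigma^{-1}}\le2\ln\frac{\det(\Sigma)^{1/2}}{\delta}\le d\ln(1+n)+2\ln\frac1\delta .
\]
\end{lemma}

\end{document}
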